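\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\biboptions{numbers,sort&compress}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\mb}{\mathbf}

\begin{document}
\begin{frontmatter}

\title{Stability, preconditioning and exponential convergence of arbitrary-degree finite volume approximations of conservative space-fractional diffusion equations on nonuniform tensor-product meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solutions of conservative space-fractional diffusion equations are singular at the boundary, yet the stability theory of their finite volume approximations rests on Toeplitz structure, and hence on uniform meshes. We analyze the finite volume methods whose control volumes are bounded by Gauss points, on a box in any dimension $d$. For constant coefficients, symmetric or not, we prove that the one-dimensional finite volume energy lies between $3/4$ and $13/4$ times the exact energy, for every mesh, every distribution of polynomial degrees and every order in $(1,2)$. Consequently, the Crank--Nicolson scheme is unconditionally stable on every tensor-product mesh, and GMRES with a fast diagonalization preconditioner converges at a rate independent of the mesh, the degrees and the time step. For bounded degrees on quasi-uniform meshes, a sine transform preconditioner suffices. For bounded degrees, stability and preconditioning extend to positive Lipschitz coefficients once the largest cell and the time step are below fixed thresholds. Finally, for constant coefficients and analytic, time-independent data, we prove error bounds without any smoothness assumption on the solution. In the steady state and at each positive time, the spatial error in the energy norm has optimal algebraic order on sufficiently graded meshes, and is $\mathcal O(\exp(-bN^{1/(2d)}))$ with $N$ unknowns on suitable geometric meshes.
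\end{abstract}

\begin{keyword}
Conservative space-fractional diffusion \sep Finite volume method \sep Nonuniform meshes \sep Gauss quadrature \sep Preconditioned GMRES \sep Exponential convergence

\noindent{\it Mathematics Subject Classification:} 65M08, 65M12, 65N08, 65F08, 35R11
\end{keyword}
\end{frontmatter}

\section{Introduction}
Space-fractional diffusion equations (SFDEs) describe transport in which long jumps are not rare, such as the spreading of solutes in aquifers \cite{BWM}. Their conservative form combines a mass balance with a fractional Fick law. We study it on $\Omega=(0,1)^d$, to which every box reduces by scaling:
\begin{equation}\label{model}
\begin{cases}
\partial_tu-\sum_{i=1}^d\partial_i\D_iu=f & \text{in }\Omega\times(0,T],\\
u=0 & \text{in }(\R^d\setminus\Omega)\times[0,T],\\
u(\cdot,0)=u_0 & \text{in }\Omega.
\end{cases}
\end{equation}
The order in the $i$-th direction is $2-\delta_i$ with $0<\delta_i<1$, and
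\[
\D_iu=k_{i,+}I_+^{\delta_i}\partial_iu+k_{i,-}I_-^{\delta_i}\partial_iu,\qquad
I_\pm^\delta w(x)=\frac1{\Gamma(\delta)}\int_0^\infty r^{\delta-1}w(x\mp r)\,dr,
\]
where the integrals act in the variable $x_i$. Thus $I_+^{\delta_i}\partial_iu$ and $-I_-^{\delta_i}\partial_iu$ are the left and right Riemann--Liouville derivatives of order $1-\delta_i$. We work under one of two assumptions.
\begin{description}
\item[(C)] The $k_{i,\pm}$ are nonnegative constants with $k_{i,+}+k_{i,-}>0$.
\item[(V)] The $k_{i,\pm}$ are nonnegative Lipschitz functions on $\overline\Omega$ with $\min k_{i,+}+\min k_{i,-}>0$.
\end{description}

Finite volume (FV) methods are natural for \eqref{model} because they conserve mass locally. For piecewise linear trial functions on uniform meshes, they are well understood. Wang and Du \cite{WD} gave a fast solver, and Fu et al.\ \cite{FSWZ,FLW} proved stability and convergence of the Crank--Nicolson (CN) FV scheme. Recently, Qu, Lei, Hon and Huang \cite{QLHH} proved that a sine transform preconditioner gives mesh-independent Krylov convergence for the three-dimensional scheme with constant coefficients. They left variable coefficients for future work. All these analyses use the entries or the generating function of a Toeplitz matrix.

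However, solutions of \eqref{model} generally behave like fractional powers of the distance to the boundary, even for smooth data \cite{EHR}. A uniform mesh then limits the accuracy, however fast the linear systems are solved. This has led to FV and related methods on composite, graded and general meshes, due to Jia and Wang \cite{JW}, Simmons et al.\ \cite{SYM}, Fang et al.\ \cite{FZS}, Donatelli et al.\ \cite{DKMT}, and Kong and Fu \cite{KF}. These works supply schemes, fast algorithms, spectral distributions and numerical evidence. We know of no proof that the FV method is stable on arbitrary meshes, even for piecewise linear functions in one dimension, and of no stability theory for arbitrary degree.

The obstacle is that the FV method samples a nonlocal flux at points. It does not inherit the coercivity that Galerkin methods take from the continuous problem \cite{ER}, and which underlies the exponential convergence of $hp$ finite elements for the fractional Laplacian \cite{FMMS}. In one dimension the FV method amounts to collocation for an integral equation of the first kind; midpoint collocation for the logarithmic kernel on nonuniform meshes was studied by Chandler \cite{Ch}. For second-order equations, FV methods of any degree with Gauss-point control volumes were analyzed by Cao, Zhang and Zou \cite{CZZ,ZZ}, whose construction we adopt. In that setting, with constant coefficients, the flux is a piecewise polynomial and Gauss quadrature is exact. A fractional flux is singular at every node, and the quadrature error can be as large as the energy itself.

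We show that this error, although not small, always leaves three quarters of the energy intact. The contributions are threefold.
\begin{enumerate}
\item Under (C), the one-dimensional FV energy lies between $3/4$ and $13/4$ times the exact energy, for all meshes, degrees and orders (Theorem \ref{thm:main}). The CN-FV scheme is therefore unconditionally stable on every tensor-product mesh. Under (V), it is stable for bounded degrees when the largest cell and the time step are below fixed thresholds. No condition is placed on ratios of cell sizes (Theorems \ref{thm:var} and \ref{thm:stab}).
\item Under the same hypotheses, two-sided preconditioned GMRES converges at a mesh-independent rate (Theorem \ref{thm:gmres}). The preconditioner uses fast diagonalization on general meshes, or the sine transform on quasi-uniform meshes with bounded degrees.
\item Under (C), for analytic and time-independent data, we estimate the error for the actual, singular solution (Theorem \ref{thm:error}). Sufficiently graded meshes give the optimal order in the energy norm, and suitable geometric meshes give exponential convergence (Corollary \ref{cor:rates}).
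\end{enumerate}
The proof writes the kernel as a superposition of exponentials, a device familiar from fast algorithms \cite{JZZZ}. This reduces the problem to one cell. The new ingredient is a sign property of Gauss quadrature errors, Lemma \ref{lem:sign}.

Section \ref{sec:scheme} introduces the scheme and proves the inequalities on one cell. Sections \ref{sec:stab}, \ref{sec:pre} and \ref{sec:err} treat stability, preconditioning and error estimates. Section \ref{sec:con} concludes.

\section{Crank--Nicolson and finite volume approximations of arbitrary degree}\label{sec:scheme}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, with a subscript for a subdomain, and $\PP_n$ for the polynomials of degree at most $n$.

Divide $(0,1)$ into cells $K$ of arbitrary lengths $h_K$, and give each a degree $p_K\ge1$. Let $S$ consist of the continuous functions that lie in $\PP_{p_K}$ on each $K$ and vanish outside $(0,1)$. Its dimension is $n=\sum_Kp_K-1$, which we assume positive. Let $Q_K$ be the $p_K$-point Gauss rule on $K$, and put
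\[
Q=\sum_KQ_K,\qquad E_K(F)=\int_KF\,dx-Q_K(F).
\]
Denote all Gauss points by $g_0<\dots<g_n$ and their weights by $w_0,\dots,w_n$. The control volumes are the $n$ intervals $(g_{l-1},g_l)$.

Following \cite{CZZ}, we associate with $v\in\PP_{p_K}$ the step function $v^*$ on $K$ that agrees with $v$ at the left endpoint and jumps by $w_lv'(g_l)$ at each $g_l\in K$. Since $Q_K(v')=\int_Kv'$, it also agrees with $v$ at the right endpoint, and
\begin{equation}\label{parts}
\int_KF'v^*\,dx=[Fv]_{\partial K}-Q_K(Fv').
\end{equation}
The map $v\mapsto v^*$ is injective. Hence it maps $S$ onto the span of the indicator functions of the control volumes. We use the basis $\phi_l$ of $S$ for which $\phi_l^*$ is the indicator of $(g_{l-1},g_l)$.

In $d$ dimensions, choose such a space $S_i$, of dimension $n_i$ and with quadrature $Q_i$, in each direction. Put $S_h=\bigotimes_iS_i$ and $N=\prod_in_i$. Let $v^*$ be obtained by applying the above map in all variables, and $v^{*,i}$ by applying it in the variables $x'$ other than $x_i$. Define
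\[
m_h(u,v)=\int_\Omega uv^*\,dx,\qquad
a_h(u,v)=\sum_{i=1}^d\int Q_i\big(\D_iu\;\partial_iv^{*,i}\big)\,dx'.
\]
With $t_m=m\Delta t$, the CN-FV scheme seeks $u_h^m\in S_h$ such that
\begin{equation}\label{CN}
m_h(u_h^m-u_h^{m-1},v)+\frac{\Delta t}2a_h(u_h^m+u_h^{m-1},v)=\Delta t\,m_h(f(t_{m-1/2}),v),\qquad v\in S_h.
\end{equation}
When $v$ is a product of basis functions, \eqref{CN} is the mass balance on one control volume. If all degrees equal one, the $\phi_l$ are hat functions and the $g_l$ are midpoints. On a uniform mesh we then recover the scheme of \cite{FLW,QLHH}.

Let $\mb M$ and $\mb B$ be the matrices of $m_h$ and $a_h$. Each time step requires the solution of a system with the matrix
\[
\mb A=\mb M+\frac{\Delta t}2\mb B.
\]
We first record an elementary property of the mass form. Let $\Pi$ be the $L^2(K)$ projection onto $\PP_{p_K-1}$.

\begin{lemma}\label{lem:mass}
For $u,v\in\PP_{p_K}$,
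\[
\int_Kuv^*\,dx=(u,v)_K+\frac{p_K}{p_K+1}(u-\Pi u,v-\Pi v)_K.
\]
Hence $m_h$ is an inner product on $S_h$, and its norm satisfies $\|v\|^2\le\|v\|_h^2\le2^d\|v\|^2$.
\end{lemma}
\begin{proof}
Let $U'=u$. By \eqref{parts}, $\int_Kuv^*=(u,v)_K+E_K(Uv')$. Let $\pi_K$ be the monic Legendre polynomial of degree $p_K$ on $K$, and write $u-\Pi u=c\pi_K$ and $v-\Pi v=\tilde c\pi_K$. Then $Uv'-\frac{p_K}{p_K+1}c\tilde c\pi_K^2$ lies in $\PP_{2p_K-1}$, and $E_K(\pi_K^2)=\|\pi_K\|_K^2$. This proves the identity. The last assertion follows by taking tensor products.
\end{proof}

We define the projection $P_h:L^2(\Omega)\to S_h$ by $m_h(P_hf,v)=m_h(f,v)$ for all $v\in S_h$.

The next two lemmas take the place of the properties of Toeplitz entries that are used on uniform meshes. Let $L_n$ be the Legendre polynomial with $L_n(1)=1$.

\begin{lemma}\label{lem:sign}
Let $E$ be the error functional of the $p$-point Gauss rule on $(-1,1)$, let $\nu>0$, and let $e(x)=\exp(\nu x)$. Put
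\[
\iota_n=\int_{-1}^1L_ne\,dx,\qquad\alpha_n=E(L_ne),\qquad\beta_n=E\big((\nu L_n-L_n')e\big).
\]
Then $0\le\beta_n\le\nu\alpha_n\le\nu\iota_n$ for $0\le n\le p$.
\end{lemma}
\begin{proof}
We begin with $n=p$. Rodrigues' formula gives $\iota_n>0$ for all $n$. Since $L_p$ vanishes at the Gauss points, $\alpha_p=\iota_p$. Let $r=e-q$, where $q\in\PP_{p-1}$ interpolates $e$ at these points. Orthogonality and the exactness of the rule give
\[
\nu\alpha_p=\int_{-1}^1L_pe'=\int_{-1}^1L_pr',\qquad E(L_p'e)=\int_{-1}^1L_p'r.
\]
Therefore
\[
\beta_p=\int_{-1}^1L_p^2\Big(\frac r{L_p}\Big)'dx>0,
\]
because $(r/L_p)'$ is a positive multiple of a divided difference of $e$ of order $p+1$.

Now regard all quantities as functions of $\nu\ge0$. For a sequence $c$, put
\[
(Jc)_n=\frac{(n+1)c_{n+1}+nc_{n-1}}{2n+1}.
\]
Differentiation in $\nu$ multiplies $e$ by $x$. The three-term recurrence and the identity $xL_n'=(xL_n)'-L_n$ thus give, for $0\le n<p$,
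\[
\frac{d\alpha_n}{d\nu}=(J\alpha)_n,\qquad
\frac{d(\iota_n-\alpha_n)}{d\nu}=(J(\iota-\alpha))_n,\qquad
\frac{d\beta_n}{d\nu}=(J\beta)_n+2\alpha_n.
\]
Each of these is a linear system for the components $0,\dots,p-1$ with a nonnegative matrix. The component $p$ enters as a forcing term, and we have shown that it is nonnegative. At $\nu=0$ we have $\alpha_n=\beta_n=0$ and $\iota_n\ge0$. Variation of constants gives first $\alpha_n\ge0$ and $\iota_n-\alpha_n\ge0$, and then $\beta_n\ge0$.

Finally, $L_n'$ is a nonnegative combination of $L_0,\dots,L_{n-1}$. Hence $\nu\alpha_n-\beta_n=E(L_n'e)\ge0$.
\end{proof}

\begin{lemma}\label{lem:cell}
Fix a cell $K$, a number $\nu>0$ and a sign. Suppose that $\nu y\pm y'$ and $\nu\tilde y\pm\tilde y'$ belong to $\PP_{p_K-1}$ on $K$, and put
\[
R_K(y,\tilde y)=-E_K\big((\nu\tilde y\pm\tilde y')y\big).
\]
Then
\begin{gather}
-\tfrac14\nu\|y\|_K^2\le R_K(y,y)\le\tfrac94\nu\|y\|_K^2,\label{cell1}\\
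|R_K(y,\tilde y)|\le\sqrt6\,\nu\|y\|_K\|\tilde y\|_K,\qquad
|R_K(y,\tilde y)-R_K(\tilde y,y)|\le\sqrt2\,\nu\|y\|_K\|\tilde y\|_K.\label{cell2}
\end{gather}
\end{lemma}
\begin{proof}
By scaling and reflection, we may take $K=(-1,1)$ and the minus sign. We use the notation of Lemma \ref{lem:sign} with $p=p_K$. The admissible functions form the space $\PP_{p-1}+\R e$. With $e^\perp=e-\Pi e$, write
\[
y=q+\xi\frac{e^\perp}{\|e^\perp\|},\qquad q\in\PP_{p-1},\qquad\|y\|^2=\|q\|^2+\xi^2,
\]
and likewise for $\tilde y$. Since $E$ vanishes on $\PP_{2p-2}$,
\[
R_K(y,\tilde y)=\frac{\xi}{\|e^\perp\|}\Phi(\tilde y),\qquad\Phi(\tilde y)=-E\big((\nu\tilde y-\tilde y')e\big).
\]
On $\PP_{p-1}$ we have $\Phi(q)=-(\psi,q)$, where $\psi=\sum_{n<p}(n+\frac12)\beta_nL_n$. Moreover $\Phi(e)=0$. Lemma \ref{lem:sign} therefore gives
\begin{equation}\label{lower}
\Phi(e^\perp)=(\psi,\Pi e)=\sum_{n<p}(n+\tfrac12)\beta_n\iota_n\ge\frac1\nu\sum_{n<p}(n+\tfrac12)\beta_n^2=\frac{\|\psi\|^2}\nu.
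\end{equation}

For an upper bound, we use $(2n+1)L_n=L_{n+1}'-L_{n-1}'$ and its consequence $(2n+1)\iota_n=\nu(\iota_{n-1}-\iota_{n+1})$, valid for $n\ge1$. Inserting these in the rapidly convergent series $e^\perp=\sum_{n\ge p}(n+\frac12)\iota_nL_n$ and summing by parts, we find
\[
\|e^\perp\|^2=\frac\nu2\iota_{p-1}\iota_p,\qquad
\nu e^\perp-(e^\perp)'=-\frac\nu2\big(\iota_{p-1}L_p'+\iota_pL_{p-1}'\big).
\]
By Lemma \ref{lem:sign}, $E(L_n'e)=\nu\alpha_n-\beta_n\le\nu\iota_n$ for $n\le p$. Thus
\begin{equation}\label{upper}
\Phi(e^\perp)\le\nu^2\iota_{p-1}\iota_p=2\nu\|e^\perp\|^2.
\end{equation}

Put $\gamma=\Phi(e^\perp)/(\nu\|e^\perp\|^2)$ and $\chi=\psi/(\nu\|e^\perp\|)$. By \eqref{lower} and \eqref{upper},
\[
\nu^{-1}R_K(y,\tilde y)=\gamma\xi\tilde\xi-\xi(\chi,\tilde q),\qquad\|\chi\|^2\le\gamma\le2.
\]
The Cauchy--Schwarz inequality now gives \eqref{cell2}. For \eqref{cell1}, observe that
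\[
-\tfrac14\|q\|^2\le\gamma\xi^2-\sqrt\gamma\,|\xi|\|q\|\le\nu^{-1}R_K(y,y)\le2\xi^2+\sqrt2\,|\xi|\|q\|\le\tfrac94\xi^2+2\|q\|^2.\qedhere
\]
\end{proof}

\section{Stability on arbitrary meshes}\label{sec:stab}
In one dimension we drop the index $i$ and put
\[
s=1-\frac\delta2\in\Big(\frac12,1\Big),\qquad|u|_s^2=\frac1{2\pi}\int_\R|\xi|^{2s}|\hat u(\xi)|^2\,d\xi.
\]
This is a constant multiple of the Gagliardo integral $\iint|u(x)-u(y)|^2|x-y|^{-1-2s}\,dx\,dy$. For $u$ supported in $[0,1]$ it controls the full $H^s$ norm. The energy space $V$ is the completion of $C_c^\infty(\Omega)$ in the norm given by $\|u\|_V^2=\sum_i\int|u|_{s_i}^2\,dx'$.

\subsection{Constant coefficients}
The exact form and the FV form in one dimension are
\[
b(u,v)=\int_0^1v'\,\D u\,dx,\qquad b_h(u,v)=Q(v'\,\D u).
\]
Since $I_\pm^\delta$ has the symbol $(\pm\mathrm i\xi)^{-\delta}$, we have $b(u,u)=(k_++k_-)\cos(\pi\delta/2)|u|_s^2$ and
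\begin{equation}\label{sector}
\tfrac12|b(u,v)-b(v,u)|\le\kappa\sqrt{b(u,u)b(v,v)},\qquad
\kappa=\frac{|k_+-k_-|}{k_++k_-}\tan\frac{\pi\delta}2.
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm(C)} and $d=1$. For every mesh, all degrees $p_K\ge1$, every $\delta\in(0,1)$ and all $u,v\in S$,
\begin{gather*}
\tfrac34\,b(u,u)\le b_h(u,u)\le\tfrac{13}4\,b(u,u),\\
|b_h(u,v)-b(u,v)|\le\sqrt{6\,b(u,u)b(v,v)},\\
\tfrac12|b_h(u,v)-b_h(v,u)|\le(\kappa+2^{-1/2})\sqrt{b(u,u)b(v,v)}.
\end{gather*}
\end{theorem}
\begin{proof}
With $d\mu(\nu)=\pi^{-1}\sin(\pi\delta)\nu^{-\delta}d\nu$, we have $r^{\delta-1}/\Gamma(\delta)=\int_0^\infty e^{-\nu r}d\mu(\nu)$. Hence
\[
I_\pm^\delta u'=\int_0^\infty y_\nu^\pm[u]\,d\mu(\nu),\qquad
y_\nu^\pm[u](x)=\int_0^\infty e^{-\nu r}u'(x\mp r)\,dr.
\]
The function $y=y_\nu^\pm[u]$ satisfies $\nu y\pm y'=u'$ on $\R$. Thus $|\hat y|^2=\xi^2|\hat u|^2/(\nu^2+\xi^2)$, and integration in $\nu$ gives
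\begin{equation}\label{energy}
\int_0^\infty\nu\|y_\nu^\pm[u]\|_\R^2\,d\mu(\nu)=\cos\frac{\pi\delta}2\,|u|_s^2.
\end{equation}
On each cell, $y_\nu^\pm[u]$ and $y_\nu^\pm[v]$ satisfy the hypothesis of Lemma \ref{lem:cell}. As $u'$ and $v'$ are bounded, Fubini's theorem applies, and
\[
b_h(u,v)-b(u,v)=\sum_\pm k_\pm\int_0^\infty\sum_KR_K\big(y_\nu^\pm[u],y_\nu^\pm[v]\big)\,d\mu(\nu).
\]
Insert \eqref{cell1} and \eqref{cell2}. The three assertions follow from $\sum_K\|y\|_K^2\le\|y\|_\R^2$, the Cauchy--Schwarz inequality, \eqref{energy} and \eqref{sector}.
\end{proof}

\begin{remark}
No other $p$-point rule has this property. Suppose that a rule which integrates constants exactly is used on a mesh of three cells of degree $p$, and that $Q(u'I_\pm^\delta u')\ge0$ for both signs, all $\delta$ and all $u\in S$. Letting $\delta\to1$ gives $Q(uu')=0$. Take $u$ linear on the outer cells and arbitrary on the middle cell $K$. Then $Q_K((u^2)')$ is a fixed linear combination of the two endpoint values of $u^2$. Squares span $\PP_{2p}$, so the same holds for $Q_K(F')$ with $F\in\PP_{2p}$. Testing with $F=1$ and $F=x$ shows that $Q_K(F')=\int_KF'$. Hence the rule is Gaussian.
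\end{remark}

We now pass to $d$ dimensions. Let $\mathcal H(\mb Z)$ and $\mathcal S(\mb Z)$ be the symmetric and skew-symmetric parts of a matrix. In direction $i$, let $\mb M_i$ be the FV mass matrix, $\mb B_i$ the matrix of $b_h$, and $\mb H_i$ the symmetric part of the matrix of $b$. Then $\mb M=\mb M_d\otimes\dots\otimes\mb M_1$, and under (C)
\[
\mb B=\sum_i\mb M_d\otimes\dots\otimes\mb B_i\otimes\dots\otimes\mb M_1.
\]
Define $\mb H$ by the same formula with $\mb H_i$ in place of $\mb B_i$. By Lemma \ref{lem:mass}, the $\mb M_i$ are symmetric positive definite (SPD), and the quadratic form of $\mb H$ is equivalent to $\|\cdot\|_V^2$, uniformly in the mesh and the degrees. Expand each term in bases that are orthonormal for the transverse mass matrices. Theorem \ref{thm:main} then yields
\begin{equation}\label{tensor}
\tfrac34\mb H\preceq\mathcal H(\mb B)\preceq\tfrac{13}4\mb H,\qquad
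\|\mb H^{-1/2}\mathcal S(\mb B)\mb H^{-1/2}\|_2\le\varsigma:=2^{-1/2}+\max_i\kappa_i.
\end{equation}

\subsection{Variable coefficients}
With variable coefficients, even the exact form can fail to be coercive \cite{WY}. Because Lemma \ref{lem:cell} holds cell by cell, it still gives a G\aa rding inequality.

\begin{lemma}\label{lem:var}
In one dimension, let all $p_K\le p$, let $g$ be Lipschitz, and put $b^g(u,v)=Q(gv'I_\pm^\delta u')$ for either sign. There is $C=C(\delta,p)$ such that, for $u,v\in S$,
\begin{align}
|b^g(u,v)|&\le C|u|_s\big(\|g\|_\infty|v|_s+\|g\|_{W^{1,\infty}}\|v\|\big),\label{var1}\\
b^g(u,u)&\ge\tfrac34\cos\tfrac{\pi\delta}2\,(\min g)|u|_s^2-C\|g'\|_\infty|u|_s\|u\|\qquad\text{if }g\ge0.\label{var2}
\end{align}
\end{lemma}
\begin{proof}
Put $F=I_\pm^\delta u'$ and $y_\nu=y_\nu^\pm[u]$. Then $\|F\|\le C|u|_s$. Let $z$ lie in $\PP_{p_K-1}$ on each cell and vanish outside $(0,1)$. The function $\tilde y_\nu(x)=\int_0^\infty e^{-\nu r}z(x\mp r)\,dr$ solves $\nu\tilde y_\nu\pm\tilde y_\nu'=z$ and satisfies $\|\tilde y_\nu\|_{(0,1)}\le\min(1,\nu^{-1})\|z\|$. By \eqref{cell2} and \eqref{energy},
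\begin{equation}\label{zbound}
|Q(zF)|\le|(z,F)|+\int_0^\infty\sum_K|R_K(y_\nu,\tilde y_\nu)|\,d\mu\le C\|z\||u|_s.
\end{equation}
Let $\bar g$ equal $\bar g_K=\min_Kg$ on each cell, and let $z$ interpolate $(g-\bar g)v'$ at the Gauss points. By exactness of the rule, both $\|z\|_K$ and $\|(g-\bar g)v'\|_K$ are at most $h_K\|g'\|_\infty\|v'\|_K$. The inverse inequality bounds this by $C\|g'\|_\infty\|v\|_K$. Hence \eqref{zbound} gives
\begin{equation}\label{split}
b^g(u,v)=\int gv'F+\int_0^\infty\sum_K\bar g_KR_K(y_\nu,y_\nu^\pm[v])\,d\mu+r,\qquad|r|\le C\|g'\|_\infty|u|_s\|v\|.
\end{equation}

Extend $g$ to $\R$ by its endpoint values. The Gagliardo integral gives
\[
|gv|_s\le\|g\|_\infty|v|_s+C\|g\|_{W^{1,\infty}}\|v\|.
\]
Since $gv'=(gv)'-g'v$ and $|\int(gv)'F|\le|gv|_s|u|_s$, estimate \eqref{var1} follows from \eqref{split}, \eqref{cell2} and \eqref{energy}.

For \eqref{var2}, we use $\int gu'y_\nu=\nu\int_\R gy_\nu^2\mp\frac12\int_\R g'y_\nu^2$. By \eqref{cell1} and $0\le\bar g\le g$, the terms $R_K$ in \eqref{split} remove at most one quarter of $\nu\int_\R gy_\nu^2$. It remains to apply \eqref{energy} and
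\[
\int_0^\infty\|y_\nu\|_\R^2\,d\mu=C\int_\R|\xi|^{1-\delta}|\hat u|^2\,d\xi\le C\|u\||u|_s.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:var}
Assume {\rm(V)}, and let all degrees be at most $p$. There are positive constants $h_0,\lambda_0,c,C$, depending only on $d$, $p$, the orders and the coefficients, with the following property. On every tensor-product mesh whose cell lengths are at most $h_0$,
\[
a_h(u,u)\ge c\|u\|_V^2-\lambda_0\|u\|_h^2,\qquad|a_h(u,v)|\le C\|u\|_V\|v\|_V,\qquad u,v\in S_h.
\]
\end{theorem}
\begin{proof}
Fix a direction $i$, a coefficient $k=k_{i,\pm}$, a transverse cell $K'$ and a point $x_0'\in K'$. By Lemma \ref{lem:mass}, the trial polynomials on $K'$ have a basis with $\int_{K'}\psi_j\psi_l^*=\delta_{jl}$. It has at most $(p+1)^{d-1}$ members, and scaling gives $\|\psi_j\|+\|\psi_j^*\|\le C$.

On $(0,1)\times K'$, write $u=\sum_ju_j(x_i)\psi_j(x')$, and likewise for $v$. The corresponding part of $a_h(u,v)$ is $\sum_{j,l}b^{g_{jl}}(u_j,v_l)$, where
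\[
g_{jl}(x_i)=\int_{K'}k\,\psi_j\psi_l^*\,dx'=k(x_i,x_0')\delta_{jl}+\tilde g_{jl}(x_i).
\]
Here $\|\tilde g_{jl}\|_\infty\le Ch_0$ and $\|\tilde g_{jl}'\|_\infty\le C$. Boundedness follows from \eqref{var1}. For the lower bound, apply \eqref{var2} to $k(\cdot,x_0')$ and \eqref{var1} to $\tilde g_{jl}$. Summing over $K'$, the signs and the directions, we obtain
\[
a_h(u,u)\ge(c_0-Ch_0)\|u\|_V^2-C\|u\|_V\|u\|
\]
with $c_0>0$. Choose $h_0$ so that $Ch_0\le c_0/2$, and use Young's inequality.
\end{proof}

\begin{theorem}\label{thm:stab}
Under {\rm(C)}, let the tensor-product mesh, the degrees and $\Delta t$ be arbitrary, and put $\lambda_0=0$. Under {\rm(V)}, assume the hypotheses of Theorem \ref{thm:var} and $\lambda_0\Delta t\le1$. Then \eqref{CN} is uniquely solvable, and
\[
\|u_h^m\|_h\le e^{2\lambda_0t_m}\Big(\|u_h^0\|_h+\Delta t\sum_{l=1}^m\|P_hf(t_{l-1/2})\|_h\Big).
\]
\end{theorem}
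\begin{proof}
By \eqref{tensor} or Theorem \ref{thm:var}, $a_h(v,v)\ge-\lambda_0\|v\|_h^2$. Hence $\mathcal H(\mb A)\succeq\frac12\mb M$, and $\mb A$ is invertible. Take $v=u_h^m+u_h^{m-1}$ in \eqref{CN}. Since $m_h$ is symmetric,
\[
\|u_h^m\|_h-\|u_h^{m-1}\|_h\le\frac{\lambda_0\Delta t}2\big(\|u_h^m\|_h+\|u_h^{m-1}\|_h\big)+\Delta t\|P_hf(t_{m-1/2})\|_h.
\]
Iterate, using $(1+x)/(1-x)\le e^{4x}$ for $0\le x\le\frac12$.
\end{proof}

\section{Preconditioners and GMRES convergence}\label{sec:pre}
The preceding estimates compare $\mb A$ with the SPD matrix
\[
\mb G=\mb M+\frac{\Delta t}2\mb H.
\]
Under (V), we form $\mb H$ with the constants $\min k_{i,\pm}$.

On any mesh, $\mb G$ can be inverted by fast diagonalization \cite{LRT}. Compute $\mb U_i$ such that $\mb U_i^\top\mb M_i\mb U_i=\mb I$ and $\mb U_i^\top\mb H_i\mb U_i$ is diagonal. Then $\mb U_d\otimes\dots\otimes\mb U_1$ diagonalizes $\mb G$ by congruence. The setup costs $\mathcal O(\sum_in_i^3)$ operations. Each application of $\mb G^{-1}$ costs $\mathcal O(N\sum_in_i)$, as does a product with $\mb A$ under (C).

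A cheaper choice is a variant of the preconditioner in \cite{QLHH}. With $\mb T_n=\operatorname{tridiag}(-1,2,-1)$ of size $n$, put
\[
\mb P_\tau=\mb I+\frac{\Delta t}2\sum_i(n_i+1)^{2s_i}\,\mb I\otimes\dots\otimes\mb T_{n_i}^{s_i}\otimes\dots\otimes\mb I.
\]
The discrete sine transform inverts this matrix in $\mathcal O(N\log N)$ operations.

\begin{lemma}\label{lem:tau}
Suppose that all degrees are at most $p$, and that in each direction the ratio of any two cell lengths is at most $C_q$. Then the condition number of $\mb P_\tau^{-1/2}\mb G\mb P_\tau^{-1/2}$ is bounded in terms of $d$, $p$, $C_q$, the orders and the coefficients.
\end{lemma}
\begin{proof}
Work in one direction, with $h=(n+1)^{-1}$. The coordinate vector $\mb v$ of $v\in S$ lists the values of $v^*$. On each cell, the map $v\mapsto v^*$ is injective and preserves constants. Scaling gives
\[
\|v\|^2\asymp h\,\mb v^\top\mb v,\qquad\|v'\|^2\asymp h^{-1}\mb v^\top\mb T_n\mb v.
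\]
On a quasi-uniform mesh, the $L^2$ projection onto $S$ is bounded on both $L^2$ and $H_0^1$. We may therefore interpolate these equivalences, and obtain $|v|_s^2\asymp h^{1-2s}\mb v^\top\mb T_n^s\mb v$. Taking Kronecker products gives $\mb G\asymp\prod_i(n_i+1)^{-1}\mb P_\tau$.
\end{proof}

\begin{lemma}[\cite{EES}]\label{lem:gmres}
Let $\mb Z$ be real, let the eigenvalues of $\mathcal H(\mb Z)$ lie in $[\lambda_1,\lambda_2]$ with $\lambda_1>0$, and let $\|\mathcal S(\mb Z)\|_2\le\lambda_3$. Then the GMRES residuals for $\mb Z$, with or without restarts, satisfy
\[
\|\mb r_k\|_2\le\Big(1-\frac{\lambda_1^2}{\lambda_1\lambda_2+\lambda_3^2}\Big)^{k/2}\|\mb r_0\|_2.
\]
\end{lemma}

\begin{theorem}\label{thm:gmres}
Assume the hypotheses of Theorem \ref{thm:stab}. Let $\mb P$ be SPD with $c_1\mb P\preceq\mb G\preceq c_2\mb P$, where $c_1>0$, and put $c=c_2/c_1$. Then GMRES for $\mb P^{-1/2}\mb A\mb P^{-1/2}$ satisfies $\|\mb r_k\|_2\le\omega^k\|\mb r_0\|_2$. Under {\rm(C)},
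\[
\omega^2=1-\frac9{39c+16c^2\varsigma^2}.
\]
Under {\rm(V)}, the number $\omega<1$ depends only on $c$, $d$, $p$, the orders and the coefficients.
\end{theorem}
\begin{proof}
Under (C), \eqref{tensor} allows the choice $\lambda_1=3c_1/4$, $\lambda_2=13c_2/4$ and $\lambda_3=c_2\varsigma$ in Lemma \ref{lem:gmres}. Under (V), Theorem \ref{thm:var} and $\lambda_0\Delta t\le1$ give $\mathcal H(\mb A)\succeq c'\mb G$ and $\|\mb G^{-1/2}\mb A\mb G^{-1/2}\|_2\le C'$ with fixed $c',C'>0$. Take $\lambda_1=c'c_1$ and $\lambda_2=\lambda_3=C'c_2$.
\end{proof}

For $\mb P=\mb G$ we have $c=1$ on every mesh, and under (C) the rate is also independent of the degrees. For $\mb P=\mb P_\tau$, Lemma \ref{lem:tau} bounds $c$. The iteration can be run without square roots, as GMRES for $\mb P^{-1}\mb A$ in the $\mb P$ inner product.

\section{Error estimates for singular solutions}\label{sec:err}
Throughout this section (C) holds, all degrees equal $p$, and $f$ and $u_0$ are independent of $t$ and analytic in a neighborhood of $\overline\Omega$. No boundary condition is imposed on the data. Constants may depend on $d$, the orders, the coefficients and the data, but not on the mesh, $p$ or $\Delta t$.

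Let $\cL=\sum_i\cL_i:V\to V'$ with $\cL_i=-\partial_i\D_i$, and define $\cL_h$ on $S_h$ by $m_h(\cL_hu,v)=a_h(u,v)$. We complexify all spaces. By \eqref{sector} and \eqref{tensor}, the numerical ranges of $\cL$ and of $\cL_h$, the latter with respect to $m_h$, lie in the sector of half-angle $\psi_0=\arctan(4\varsigma/3)$. Fix $\psi\in(\pi/2,\pi-\psi_0)$, and put $\Sigma=\{z:|\arg z|\le\psi\}\cup\{0\}$. For $z\in\Sigma$,
\begin{equation}\label{resolvent}
\big|z\|v\|^2+\langle\cL v,\bar v\rangle\big|\ge c\|v\|_V^2\ \ (v\in V),\qquad
\big|z\|v\|_h^2+a_h(v,\bar v)\big|\ge c\|v\|_V^2\ \ (v\in S_h).
\end{equation}

\subsection{Weighted analytic regularity}
Let $\sigma(x)=x(1-x)$. For a multi-index $j$, write $\sigma^j=\prod_l\sigma(x_l)^{j_l}$. The next proof combines the classical M\"obius covariance of fractional integrals with complex deformation in the manner of \cite{AC}. The small gain of regularity comes from a perturbation argument of \v Sne\u\i berg type.

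\begin{lemma}\label{lem:reg}
There is $\varepsilon\in(0,\min_i\delta_i/4)$, independent of $f$, such that $u=(z+\cL)^{-1}f$ satisfies
\[
\|W_i\,\sigma^j\partial^ju\|\le C^{|j|+1}j!,\qquad W_i=\sigma(x_i)^{-s_i}\prod_l\sigma(x_l)^{-\varepsilon},
\]
for all $z\in\Sigma$, all $i$ and all multi-indices $j$.
\end{lemma}
\begin{proof}
\emph{Covariance.} The flow of $\Theta=\sigma\,d/dx$ on $(0,1)$ is $\varphi_\tau(x)=e^\tau x/(1-x+e^\tau x)$. For real $\tau$, the map $\varphi=\varphi_\tau$ satisfies $\varphi(x)-\varphi(y)=(x-y)\sqrt{\varphi'(x)\varphi'(y)}$. For $v\in C_c^\infty(0,1)$ and $a>0$, a change of variables gives
\[
(I_\pm^av)\circ\varphi=(\varphi')^{(a-1)/2}I_\pm^a\big[(\varphi')^{(a+1)/2}\,v\circ\varphi\big]\quad\text{on }(0,1).
\]
Both sides extend to entire functions of $a$, and $\cL_i=-k_{i,+}I_+^{-2s_i}-k_{i,-}I_-^{-2s_i}$. For $\tau\in\R^d$, let $\varphi_\tau$ act coordinatewise, and put
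\[
U_\tau v=\prod_i\varphi_{\tau_i}'(x_i)^{1/2-s_i}\,v\circ\varphi_\tau,\qquad
\cL^\tau=\sum_i\varphi_{\tau_i}'(x_i)^{-2s_i}\cL_i.
\]
Taking $a=-2s_i$ gives $U_\tau\cL=\cL^\tau U_\tau$ on $C_c^\infty(\Omega)$. Since $U_\tau$ is bounded on $V$, density yields
\begin{equation}\label{deformed}
(z+\cL^\tau)U_\tau u=U_\tau f.
\end{equation}

\emph{Continuation.} Let $\Lambda_i$ be the square root of $-\partial_i^2$ with Dirichlet conditions, and let $\Lambda=\sum_i\Lambda_i^{2s_i}$. Then $V$ is the domain of $\Lambda^{1/2}$. Interpolation between $L^2$ and $H_0^1$ \cite{LM} shows that, in one variable and for $0\le r\le1$,
\begin{equation}\label{interp}
|v|_r+\|\sigma^{-r}v\|\le C\|\Lambda_i^rv\|,\qquad\|\Lambda_i^r(gv)\|\le C\|g\|_{W^{1,\infty}}\|\Lambda_i^rv\|.
\end{equation}
Let $\theta_0=\min_i\delta_i/4$, so that $0<s_i(1\pm2\theta_0)\le1$. By Plancherel's theorem and \eqref{interp},
\[
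|\langle\cL^\tau v,w\rangle|\le C\|\Lambda^{1/2+\theta}v\|\|\Lambda^{1/2-\theta}w\|
\]
for $|\theta|\le\theta_0$ and small complex $\tau$. Hence $T(\theta,\tau)=\Lambda^\theta\cL^\tau\Lambda^{-\theta}:V\to V'$ is uniformly bounded for complex $(\theta,\tau)$ near zero. Its matrix entries in the sine basis are analytic, so it is analytic in operator norm. By \eqref{resolvent}, the inverse of $z+T(\theta,\tau)$ is analytic and bounded in a smaller neighborhood of zero, uniformly in $z\in\Sigma$.

Fix a small $\theta\in(0,\theta_0)$. Since $f$ is analytic, $U_\tau f$ extends analytically to small complex $\tau$, with values in $L^2$. Therefore
\[
\tau\mapsto\Lambda^{-\theta}(z+T(\theta,\tau))^{-1}\Lambda^\theta U_\tau f
\]
is bounded and analytic with values in the domain of $\Lambda^{1/2+\theta}$. For real $\tau$ it equals $U_\tau u$, by \eqref{deformed} and the injectivity of $z+T(0,\tau)$.

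Put $\varepsilon=\theta/d$. Since $\Lambda_l\le\Lambda$, the Hardy inequality in \eqref{interp} gives $\|W_iv\|\le C\|\Lambda^{1/2+\theta}v\|$. Thus $\tau\mapsto W_i\,(u\circ\varphi_\tau)$ has a bounded analytic extension with values in $L^2$. Its Taylor coefficients are $W_i\Theta^mu/m!$, where $\Theta^m=\prod_l(\sigma(x_l)\partial_l)^{m_l}$. Cauchy's estimates give
\[
\|W_i\Theta^mu\|\le C^{|m|+1}m!.
\]

\emph{Ordinary derivatives.} In one variable, $x+\zeta\sigma(x)=\varphi_{\tau}(x)$ for
\[
\tau=\tau(x,\zeta)=\log(1+\zeta(1-x))-\log(1-\zeta x),
\]
and $|\tau|\le1$ when $|\zeta|\le\frac12$. Comparing Taylor coefficients in $\zeta$ gives the operator identity
\[
\frac{\sigma^j\partial^j}{j!}=\sum_{m\le j}c_{jm}(x)\frac{\Theta^m}{m!},
\]
where $c_{jm}$ is the coefficient of $\zeta^j$ in $\tau(x,\zeta)^m$. In particular $|c_{jm}|\le2^j$. Applying this in each variable proves the lemma.
\end{proof}

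\subsection{Consistency}
We return to one dimension. Let $\rho$ be the distance to the nearest mesh node.

\begin{lemma}\label{lem:cons}
Let $\eta\in W^{1,1}(\R)$ vanish at the nodes and outside $(0,1)$, and be $C^1$ inside each cell. Put $M_K=\sup_K(|\eta|+\rho|\eta'|)$ and
\[
[\eta]^2=\int_0^1\big(\rho^{2-2s}|\eta'|^2+\rho^{-2s}|\eta|^2\big)dx+\sum_Kh_K^{1-2s}M_K^2.
\]
Then $|\eta|_s\le C[\eta]$, and $|b_h(\eta,v)|\le Cp^4[\eta]|v|_s$ for all $v\in S$.
\end{lemma}
\begin{proof}
In the Gagliardo integral, bound $|\eta(x)-\eta(y)|^2$ by $2|\eta(x)|^2+2|\eta(y)|^2$ when $2|x-y|\ge\max(\rho(x),\rho(y))$. Here $\rho=0$ outside $(0,1)$. Otherwise bound it by $|x-y|\,|\int_x^y|\eta'|^2|$, and note that $\rho>|x-y|$ between $x$ and $y$. Integration gives
\begin{equation}\label{local}
|\eta|_s^2\le C\int_0^1\big(\rho^{2-2s}|\eta'|^2+\rho^{-2s}|\eta|^2\big)dx.
\end{equation}
Let $\eta_K$ equal $\eta$ on $K$ and zero elsewhere. Applying \eqref{local} also to each $\eta_K$, we get $|\eta|_s^2+\sum_K|\eta_K|_s^2\le C[\eta]^2$.

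On $K$, the function $y=y_\nu^\pm[\eta-\eta_K]$ satisfies $\nu y\pm y'=0$, so Lemma \ref{lem:cell} applies to it. We have
\[
b_h(\eta,v)=b(\eta,v)+\sum_\pm k_\pm\int_0^\infty\sum_KR_K\big(y_\nu^\pm[\eta]-y_\nu^\pm[\eta_K],y_\nu^\pm[v]\big)\,d\mu-\sum_KE_K(v'\D\eta_K).
\]
By \eqref{sector}, \eqref{cell2} and \eqref{energy}, the first two terms are bounded by $C[\eta]|v|_s$.

For the last term, integration by parts gives
\[
I_\pm^\delta\eta_K'(x)=\pm\frac{1-\delta}{\Gamma(\delta)}\int_0^\infty\big(\eta_K(x)-\eta_K(x\mp r)\big)r^{\delta-2}\,dr.
\]
Splitting the integral at $r=\rho(x)/2$ shows that $|\D\eta_K|\le C\rho^{\delta-1}M_K$ on $K$. At the Gauss points, $\rho\ge ch_K/p^2$. Markov's inequality and the Sobolev embedding give $\sup_K|v'|\le Cp^2h_K^{s-3/2}|v|_{s,K}$, where $|v|_{s,K}^2$ is the Gagliardo integral over $K\times K$. Hence
\[
|E_K(v'\D\eta_K)|\le Cp^4h_K^{1/2-s}M_K|v|_{s,K}.
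\]
Sum over $K$, using $\sum_K|v|_{s,K}^2\le C|v|_s^2$.
\end{proof}

Let $d_K$ be the distance from $K$ to $\{0,1\}$. With $\varepsilon$ from Lemma \ref{lem:reg}, define
\[
\cE_K=\begin{cases}
h_K^\varepsilon,&d_K=0,\\
d_K^\varepsilon\big((h_K/d_K)^{p+\delta/2}+(h_K/d_K)^{p+1}\big),&d_K>0.
\end{cases}
\]
Let $\cE$ be the maximum of $\cE_K$ over all cells in all directions. From now on we assume that
\begin{equation}\label{meshass}
\cE\le1,\qquad h_K\le\tfrac12\ \text{ whenever }d_K=0.
\end{equation}
For $r\in\{0,s\}$, let $Y^r$ be the Hilbert space with the norm
\[
\|u\|_{Y^r}^2=\sum_{j=0}^{p+1}(j!)^{-2}\|\sigma^{j-r-\varepsilon}u^{(j)}\|^2.
\]
Let $\cJ u\in S$ be linear on the two end cells and agree with $u$ at the interior nodes. On every other cell, let it interpolate $u$ at $p+1$ equally spaced points, including the endpoints.

\begin{lemma}\label{lem:int}
We have $[u-\cJ u]\le C^p\cE\|u\|_{Y^s}$ and $\|u-\cJ u\|\le C^p\cE\|u\|_{Y^0}$. Moreover, $|\cJ u|_s\le C^p\|u\|_{Y^s}$ and $\|\cJ u\|\le C^p\|u\|_{Y^0}$.
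\end{lemma}
\begin{proof}
We may take $u$ real. Put $\eta=u-\cJ u$. If $d_K>0$, Rolle's theorem gives $p$ zeros of $\eta'$ and one zero of $\eta^{(p)}$ in $K$. Thus
\[
\sup_K|\eta'|\le\frac{h_K^{p-1/2}}{(p-1)!}\|u^{(p+1)}\|_K,\qquad|\eta|\le\rho\sup_K|\eta'|.
\]
The contributions of $K$ to $[\eta]^2$ and $\|\eta\|^2$ are at most $Ch_K^{3-2r}\sup_K|\eta'|^2$, with $r=s$ and $r=0$ respectively. As $\sigma\ge d_K/2$ on $K$, they are bounded by
\[
C^pd_K^{2\varepsilon}(h_K/d_K)^{2(p+1-r)}\big((p+1)!\big)^{-2}\|\sigma^{p+1-r-\varepsilon}u^{(p+1)}\|_K^2.
\]
Since $p+1-s=p+\delta/2$, these terms sum to at most $C^p\cE^2\|u\|_{Y^r}^2$.

On the end cell $(0,h_K)$, the Sobolev inequality on $(x/2,x)$ gives
\[
|u(x)|+x|u'(x)|\le Cx^{s+\varepsilon-1/2}\|u\|_{Y^s},\qquad|u(x)|\le Cx^{\varepsilon-1/2}\|u\|_{Y^0}.
\]
The same bounds hold for $\eta=u-u(h_K)x/h_K$. Integrating them, and using $\eta(h_K)=0$ on the right half of the cell, gives the contribution $Ch_K^{2\varepsilon}\|u\|_{Y^r}^2$. The other end cell is symmetric.

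The last two estimates follow from the first two, because $\cE\le1$ and $|u|_s\le C\|u\|_{Y^s}$. The latter is \eqref{local} for the mesh with a single cell.
\end{proof}

\subsection{Convergence rates}
Let $u_h(t)$ solve the semidiscrete problem $\partial_tu_h+\cL_hu_h=P_hf$ with $u_h(0)=P_hu_0$. The data need not be compatible, so in the fully discrete scheme we follow Rannacher \cite{Ra}: starting from $u_h^0=P_hu_0$, we take two backward Euler steps and then continue with \eqref{CN}.

\begin{theorem}\label{thm:error}
Assume {\rm(C)}, let $f$ and $u_0$ be time-independent and analytic near $\overline\Omega$, and let all degrees equal $p$. There is $C_0\ge1$, independent of the mesh, $p$ and $\Delta t$, such that on every tensor-product mesh satisfying \eqref{meshass},
\begin{align}
\|\cL^{-1}f-\cL_h^{-1}P_hf\|_V&\le C_0^p\cE,\label{err1}\\
\|u(t)-u_h(t)\|_V&\le C_0^p\cE\,(1+t^{-2}),&&t>0,\label{err2}\\
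\|u(t_m)-u_h^m\|&\le C_0^p\cE\,(1+t_m^{-2})+C_0(\Delta t/t_m)^2,&&m\ge2.\label{err3}
\end{align}
\end{theorem}
\begin{proof}
For $z\in\Sigma$, put $w=(z+\cL)^{-1}f$ and $w_h=(z+\cL_h)^{-1}P_hf$. By Lemma \ref{lem:reg} and the Sobolev embedding, $w$ is smooth in $\Omega$. Moreover, $w$ and its transverse derivatives are bounded along each coordinate line, locally uniformly in $x'$. Hence the fluxes $\D_iw$ are smooth in $\Omega$. The closures of the control volumes lie in $\Omega$, so integrating the equation over them gives
\begin{equation}\label{orth}
z\,m_h(w-w_h,v)+a_h(w-w_h,v)=0,\qquad v\in S_h.
\end{equation}

Let $\mathcal Y_i$ be the Hilbert tensor product of $Y^{s_i}$ in direction $i$ and $Y^0$ in the other directions. Lemma \ref{lem:reg} gives $\|w\|_{\mathcal Y_i}\le C^p$. Put $\chi=(\bigotimes_l\cJ_l)w$, and write
\[
w-\chi=(I-\cJ_i)w+\cJ_i\Big(I-\bigotimes_{l\ne i}\cJ_l\Big)w.
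\]
By telescoping and Lemma \ref{lem:int}, the operator in the large parentheses maps $\bigotimes_{l\ne i}Y^0$ into $L^2$ with norm at most $C^p\cE$. The polynomial inverse inequalities give $\|v^*\|\le Cp^2\|v\|$ in each variable.

In the $i$-th term of $a_h(w-\chi,v)$, we treat the first summand with Lemmas \ref{lem:cons} and \ref{lem:int}, and the second with Theorem \ref{thm:main} and Lemma \ref{lem:int}. Norms of Hilbert space operators multiply under tensor products. Therefore
\[
\|w-\chi\|_V\le C^p\cE,\qquad|m_h(w-\chi,v)|+|a_h(w-\chi,v)|\le C^p\cE\|v\|_V.
\]
Take $v=\overline{w_h-\chi}$ in \eqref{orth}, and use \eqref{resolvent}. This gives
\begin{equation}\label{reserr}
\|w-w_h\|_V\le C^p\cE(1+|z|).
\end{equation}
The case $z=0$ is \eqref{err1}. The same bound holds with $u_0$ in place of $f$.

Let $\Gamma\subset\Sigma$ consist of the arc $|z|=1/t$, $|\arg z|\le\psi$, and the two rays $\arg z=\pm\psi$, $|z|\ge1/t$. Then
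\[
u(t)=\frac1{2\pi\mathrm i}\int_\Gamma e^{zt}(z+\cL)^{-1}(u_0+z^{-1}f)\,dz,
\]
and similarly for $u_h(t)$. Subtracting and inserting \eqref{reserr} proves \eqref{err2}.

Finally, with $r_m(\zeta)=(1+\zeta)^{-2}\big(\frac{2-\zeta}{2+\zeta}\big)^{m-2}-e^{-m\zeta}$, we have
\[
u_h^m-u_h(t_m)=r_m(\Delta t\,\cL_h)(P_hu_0-\cL_h^{-1}P_hf).
\]
In the sector $|\arg\zeta|\le\psi_0$,
\[
|r_m(\zeta)|\le\begin{cases}
C(|\zeta|^2+m|\zeta|^3)e^{-cm|\zeta|},&|\zeta|\le1,\\
C|\zeta|^{-2}e^{-cm/|\zeta|}+e^{-cm},&|\zeta|\ge1.
\end{cases}
\]
Both expressions are at most $Cm^{-2}$. The norm of an analytic function of a matrix is at most $1+\sqrt2$ times its maximum modulus on the numerical range \cite{CP}. Hence $\|r_m(\Delta t\,\cL_h)\|_h\le Cm^{-2}$.

The projection $P_h$ has $L^2$ norm at most $Cp^{2d}$. Comparing $u_0$ with $(\bigotimes_l\cJ_l)u_0$ thus gives $\|P_hu_0\|\le C+C^p\cE$. By \eqref{err1}, the same bound holds for $\cL_h^{-1}P_hf$. Together with \eqref{err2}, this proves \eqref{err3}.
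\end{proof}

\begin{corollary}\label{cor:rates}
In the setting of Theorem \ref{thm:error}, use the same mesh in each direction, symmetric about $\frac12$. Consider the energy error of the steady solution, or of the semidiscrete solution at a fixed $t>0$.
\begin{description}
\item[(i)] Fix $p$ and $\gamma\ge(p+1)/\varepsilon$, and take the nodes $\frac12(j/J)^\gamma$, $0\le j\le J$, in $[0,\frac12]$. Then the error is $\mathcal O(J^{-p-\min_i\delta_i/2})$ as $J\to\infty$.
\item[(ii)] Fix $\vartheta>0$ sufficiently small, and then an integer $\ell$ sufficiently large. Take the nodes $0$ and $\frac12(1+\vartheta)^{-j}$, $0\le j\le\ell p$. Then, as $p\to\infty$, the error is $\mathcal O(\exp(-bN^{1/(2d)}))$ for some $b>0$.
\end{description}
\end{corollary}
\begin{proof}
In (i), the cell starting at the $j$-th node, $j\ge1$, has $h_K/d_K\le2^\gamma/j$ and $d_K^\varepsilon\le(j/J)^{p+1}$. The end cells have $h_K^\varepsilon\le J^{-p-1}$. Hence $\cE\le CJ^{-p-\min_i\delta_i/2}$, where $C$ now depends on $p$ and $\gamma$.

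In (ii), choose $\vartheta\le1/(2C_0)$ and $\ell$ with $(1+\vartheta)^{-\varepsilon\ell}\le\vartheta$. Then $\cE\le2\vartheta^p$, so $C_0^p\cE\le2^{1-p}$, while $N\le(4\ell p^2)^d$.
\end{proof}

The exponent in (i) equals $p+1-\max_is_i$, which is the order of best approximation of smooth functions in $V$. For $p=1$, this covers the scheme of \cite{FLW,QLHH} on graded meshes. By (ii), a spatial tolerance $\mathrm{tol}$ is reached in three dimensions with $\mathcal O(\log^6(1/\mathrm{tol}))$ unknowns. Theorem \ref{thm:gmres} with $\mb P=\mb G$ applies to both families of meshes.

\section{Conclusions}\label{sec:con}
For conservative SFDEs with constant coefficients, FV methods with Gauss-point control volumes are stable on every tensor-product mesh and for every degree. They admit preconditioned GMRES rates that are independent of both. For analytic, time-independent data, suitable geometric meshes give exponential convergence in space to the singular solution. For bounded degrees, stability and preconditioning extend to Lipschitz coefficients satisfying (V), provided the largest cell and the time step are small enough.

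The results are theoretical: face integrals and data integrals are taken to be exact, and no numerical experiments are reported. The grading parameters in Corollary \ref{cor:rates} are sufficient but not explicit. Their sharp values, error estimates for variable coefficients, and unstructured meshes are not treated here.

\begin{thebibliography}{99}\small
\bibitem{AC} J. Aguilar, J.M. Combes, A class of analytic perturbations for one-body Schr\"odinger Hamiltonians, Comm. Math. Phys. 22 (1971) 269--279.
\bibitem{BWM} D.A. Benson, S.W. Wheatcraft, M.M. Meerschaert, The fractional-order governing equation of L\'evy motion, Water Resour. Res. 36 (2000).
\bibitem{CZZ} W. Cao, Z. Zhang, Q. Zou, Superconvergence of any order finite volume schemes for 1D general elliptic equations, J. Sci. Comput. 56 (2013) 566--590.
\bibitem{Ch} G.A. Chandler, Discrete norms for the convergence of boundary element methods, Proc. Centre Math. Appl. Austral. Nat. Univ. 26 (1991).
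\bibitem{CP} M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017) 649--655.
\bibitem{DKMT} M. Donatelli, R. Krause, M. Mazza, K. Trotti, Multigrid for two-sided fractional differential equations discretized by finite volume elements on graded meshes, arXiv:2209.08841.
\bibitem{EES} S.C. Eisenstat, H.C. Elman, M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345--357.
\bibitem{EHR} V.J. Ervin, N. Heuer, J.P. Roop, Regularity of the solution to 1-D fractional order diffusion equations, Math. Comp. 87 (2018) 2273--2294.
\bibitem{ER} V.J. Ervin, J.P. Roop, Variational formulation for the stationary fractional advection dispersion equation, Numer. Methods Partial Differential Equations 22 (2006) 558--576.
\bibitem{FZS} Z.-W. Fang, J.-L. Zhang, H.-W. Sun, A fast finite volume method for spatial fractional diffusion equations on nonuniform meshes, Comput. Math. Appl. 108 (2022) 175--184.
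\bibitem{FMMS} M. Faustmann, C. Marcati, J.M. Melenk, C. Schwab, Exponential convergence of $hp$-FEM for the integral fractional Laplacian in polygons, SIAM J. Numer. Anal. 61 (2023).
\bibitem{FLW} H. Fu, H. Liu, H. Wang, A finite volume method for two-dimensional Riemann--Liouville space-fractional diffusion equation and its efficient implementation, J. Comput. Phys. 388 (2019) 316--334.
\bibitem{FSWZ} H. Fu, Y. Sun, H. Wang, X. Zheng, Stability and convergence of a Crank--Nicolson finite volume method for space fractional diffusion equations, Appl. Numer. Math. 139 (2019) 38--51.
\bibitem{JW} J. Jia, H. Wang, A preconditioned fast finite volume scheme for a fractional differential equation discretized on a locally refined composite mesh, J. Comput. Phys. 299 (2015) 842--862.
\bibitem{JZZZ} S. Jiang, J. Zhang, Q. Zhang, Z. Zhang, Fast evaluation of the Caputo fractional derivative and its applications to fractional diffusion equations, Commun. Comput. Phys. 21 (2017) 650--678.
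\bibitem{KF} M. Kong, H. Fu, A fast fractional block-centered finite difference method for two-sided space-fractional diffusion equations on general nonuniform grids, arXiv:2312.10577.
\bibitem{LM} J.-L. Lions, E. Magenes, Non-Homogeneous Boundary Value Problems and Applications, Vol. I, Springer, 1972.
\bibitem{LRT} R.E. Lynch, J.R. Rice, D.H. Thomas, Direct solution of partial difference equations by tensor product methods, Numer. Math. 6 (1964) 185--199.
\bibitem{QLHH} W. Qu, S.-L. Lei, S.Y. Hon, Y.-Y. Huang, Optimal preconditioning techniques for finite volume approximation of three-dimensional conservative space-fractional diffusion equations, arXiv preprint, November 2025.
\bibitem{Ra} R. Rannacher, Finite element solution of diffusion problems with irregular data, Numer. Math. 43 (1984) 309--327.
\bibitem{SYM} A. Simmons, Q. Yang, T. Moroney, A finite volume method for two-sided fractional diffusion equations on non-uniform meshes, J. Comput. Phys. 335 (2017) 747--759.
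\bibitem{WD} H. Wang, N. Du, A superfast-preconditioned iterative method for steady-state space-fractional diffusion equations, J. Comput. Phys. 240 (2013) 49--57.
\bibitem{WY} H. Wang, D. Yang, Wellposedness of variable-coefficient conservative fractional elliptic differential equations, SIAM J. Numer. Anal. 51 (2013) 1088--1107.
\bibitem{ZZ} Z. Zhang, Q. Zou, Vertex-centered finite volume schemes of any order over quadrilateral meshes for elliptic boundary value problems, Numer. Math. 130 (2015) 363--393.
\end{thebibliography}
\end{document}
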